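# Few Cores Suffice for Many-to-Many Connections on Minor-Free Meshes

Claude

*Autonomous unpublished manuscript*

***Abstract*—In a many-to-many connection, every two members must communicate within a delay bound $D$. On a tree, all of them can do so through one center. We determine what remains of this property on an undirected mesh. We ask for a set of nodes, called cores, such that every two members have a route of delay at most $(1+\epsilon)D$ through one of them.**

**We classify all minor-closed families of topologies by the worst-case number of cores. A bounded number suffices with $\epsilon=0$ exactly when the bonds of the family have bounded matchings. A number polynomial in $1/\epsilon$ suffices exactly when the family excludes one of an explicit sequence of graphs, the twisted trees. This covers all planar and bounded-genus networks. Every other proper family needs between $2^{\Omega(1/\epsilon)}$ and $2^{\mathrm{poly}(1/\epsilon)}$ cores. None of these bounds depends on the size of the network or of the group. For unrestricted topologies there is no such bound for any $\epsilon<1$.**

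**Cores turn the pairwise requirements into requirements on single members. For fixed $\epsilon$ and arbitrary non-increasing link costs, this yields two polynomial-time algorithms for QoS partition with delay $(1+\epsilon)D$. One has at most the optimal cost on networks of bounded treewidth. The other is within a factor $O(\log^2 |M|)$ of the optimal cost on planar networks, for a group $M$. The previous factor was $O(\log^5 |M|)$.**

## I. Introduction

Twelve sites on a ring hold a conference, and each link has a delay of 25 msec. If the whole ring is used, no two sites are more than 150 msec apart. If the conference is confined to a tree, two of them are 275 msec apart. Yet the full generality of a mesh is not needed here. Place two relay points, or *cores*, at opposite sites. Every two sites can then communicate through one of the cores within 150 msec. This paper asks on which networks a few cores always suffice.

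The question arises from the work of Lorenz, Orda and Raz [1]. In their model each link offers several delay guarantees at different costs, and one seeks the cheapest guarantees that keep every two members within delay $D$. They solved this problem on a given tree. They also showed that an optimal solution has a *center*, which is at most $D/2$ away from every member, and based a linear-time algorithm for power-law costs on it. They left meshes open.

A center is valuable because it replaces the requirements on pairs by a single requirement on each member. The same property underlies core-based multicast protocols [2]. On a mesh, one core may double the largest delay [3]. Simulations indicate that a few more cores reduce the delay considerably [4]. We are not aware of a worst-case bound on the number needed to bring the factor 2 down to $1+\epsilon$.

We provide such bounds for every minor-closed family of topologies. The terms in Table I are defined in Section II.

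**Table I. Worst-case number of cores (the first row that applies)**

| The family | Examples | Number of cores |
|---|---|---|
| has bonds of bounded order | trees, rings | $O(1)$, even for $\epsilon=0$ |
| excludes a twisted tree | planar, bounded genus, bounded pathwidth | $\Omega(\log\frac1\epsilon)$ and $(1/\epsilon)^{O(1)}$ |
| excludes some graph | treewidth 3 | $2^{\Omega(1/\epsilon)}$ and $2^{(1/\epsilon)^{O(1)}}$ |
| contains all graphs | | unbounded for every $\epsilon<1$ |

The main result is the polynomial bound in the second row. For example, every planar mesh that meets the bound $D$ contains $\mathrm{poly}(1/\epsilon)$ core-based trees that together meet the bound $(1+\epsilon)D$. These trees lie inside the mesh, so their union costs no more than the mesh does.

The closest earlier result is that of Chepoi, Estellon and Vaxès [5]: a planar graph of diameter $D$ is covered by a constant number of balls of radius $D/2$. The same holds in minor-free graphs [6]. Such a cover provides a core for two members in the same ball, but not for members in different balls. Tree covers [7] approximate all planar distances with few trees, but do not bound the number of nodes at which routes meet.

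Ladders [8], [9] and comatchings [10] are related structures, made of pairs that are themselves too far apart. Kluk *et al.* [10] showed that comatchings have size polynomial in $1/\epsilon$ in planar and bounded-genus graphs, and can have exponential size in bounded treewidth. Our exponential example is in the spirit of the lower bounds in [8]–[10]. Our upper bound faces a different difficulty: every pair does have short routes, and other routes may cross in the region that these occupy. We take the use of crossing shortest paths and VC-dimension from [5], and the counting of distance profiles from [11], [12].

On the algorithmic side, Marathe *et al.* [13] treated diameter-bounded *trees* in networks of bounded treewidth. For planar networks, Hershkowitz *et al.* [14] obtained delay $(1+\epsilon)D$ with cost factor $O(\epsilon^{-1}\log^2|M|)$ for one source and $O(\epsilon^{-2}\log^5|M|)$ for arbitrary pairs. We show that, for fixed $\epsilon$, many-to-many connections admit the first of these factors. Unlike theirs, our running time is not polynomial in $1/\epsilon$.

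Section II gives the definitions. Section III proves the polynomial bound, and Section IV completes the classification. Section V derives the algorithms, and Section VI discusses what remains open.

## II. Preliminaries

### A. Terminology

The network is an undirected graph $G(V,E)$ with $n$ nodes, and $M\subseteq V$ is the group. A *partition* assigns to each link $l$ a delay $d_l\in\{0,1,2,\dots\}\cup\{\infty\}$, at total cost $\sum_l c_l(d_l)$. Each $c_l$ is non-increasing, and is infinite for delays that cannot be guaranteed. Infinite delay means that the link is unused, and $c_l(\infty)=0$. The used links form the *mesh*.

Let $d(x,y)$ be the least delay of a path between $x$ and $y$. A partition is *$D$-wide* if $d(u,v)\le D$ for all $u,v\in M$. The *$\epsilon$-ellipse* of $(u,v)$ is
$$\{z\in V:\ d(u,z)+d(z,v)\le(1+\epsilon)D\}.$$
An *$\epsilon$-core set* is a set of nodes that meets the $\epsilon$-ellipse of every pair in $M\times M$.

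A *model* of a graph $F$ consists of disjoint connected node sets, one for each node of $F$, such that the sets of adjacent nodes are joined by a link. If $G$ contains a model of $F$, then $F$ is a *minor* of $G$. A family is *minor-closed* if it contains all minors of its graphs, and *proper* if it omits some graph.

A *bond* is a division of a connected graph into two connected sides. Its *order* is the size of a largest matching between the sides.

The *twisted tree* $\Gamma_\ell$ has a red root and a blue root. $\Gamma_0$ is a single link between its roots. To form $\Gamma_{\ell+1}$:

1. Take two disjoint copies of $\Gamma_\ell$.
2. Join the red root of each copy to the blue root of the other by a *cross link*.
3. Add a new red root adjacent to the two red roots, and a new blue root adjacent to the two blue roots.

**Note** Joining the roots of $\Gamma_1$ gives $K_{3,3}$. Thus $\Gamma_\ell$ is a subgraph of copies of $K_{3,3}$ glued along links in a tree pattern, and has treewidth at most 3. For $\ell\ge2$ it contains $2^{\ell-2}$ disjoint models of $K_{3,3}$ and a complete binary tree of height $\ell$. Hence some twisted tree is excluded by planar graphs, by graphs of bounded genus or bounded pathwidth, and by graphs that become planar after a bounded number of nodes is deleted.

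### B. Problems Definition

*Problem NC (Number of Cores):* Given a minor-closed family $\mathcal G$, determine $\kappa_{\mathcal G}(\epsilon)$. This is the least number such that, for all $G\in\mathcal G$, $M$ and $D$, every $D$-wide partition has an $\epsilon$-core set of at most that size.

*Problem MPQ (Mesh Partition of QoS):* Given $G$, $M$, $D$ and the cost functions, find a $D$-wide partition of least cost. We denote that cost by $c^*$.

## III. Polynomial Solution to Problem NC

Let $\mathcal G$ exclude $\Gamma_L$. It then excludes $K_h$, where $h$ is the number of nodes of $\Gamma_L$. Put $t=h^2$. In this section $0<\epsilon\le1/2$, and all constants depend only on $L$.

We show that many disjoint ellipses force a model of $\Gamma_L$. We then convert this bound on disjoint ellipses into a bound on cores.

Increase the delays slightly, so that they are positive and shortest paths are unique, and rescale so that $D=1$. This changes $\epsilon$ by an arbitrarily small amount. The shortest path $[x,y]$ is called a *geodesic*; it may be a single node. Delete everything that is not on a geodesic between members. All distances are now at most 2. Consequently, every geodesic has a *$\rho$-net* of size $O(1/\rho)$, that is, a set of its nodes that comes within $\rho$ of all its nodes.

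### A. Foundations

All our uses of the excluded clique go through Lemma 1.

*Lemma 1:* Let $x_1,\dots,x_t,y_1,\dots,y_t$ be nodes, and let $W_{ab}$ be a walk from $x_a$ to $y_b$ for all $a,b$. Then some $W_{ab}$ and $W_{a'b'}$ with $a\ne a'$ and $b\ne b'$ share a node.

*Proof:* The graph $K_{t,t}$ contains $K_h$ with every link replaced by a path of four links. For each node of $K_h$, unite the walks of its incident links. For each link of $K_h$, unite the walks of the two middle links of its path.

If the claim fails, the sets of the first kind are connected and pairwise disjoint. Each set of the second kind is connected and meets only the sets of its two ends. This gives a model of $K_h$. ■

*Lemma 2:* The balls of $G$ have VC-dimension less than $2t$. Any $s$ balls divide the nodes, according to membership, into $O(s^{2t})$ classes.

*Proof:* Take $2t$ nodes $p_c$ with numbers $r_c$, and split the indices into two halves. Suppose that for all $a,b$ in opposite halves there are a node $w_{ab}$ and a number $\rho_{ab}$ such that
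$$d(p_c,w_{ab})\le r_c+\rho_{ab}\iff c\in\{a,b\}.$$
Apply Lemma 1 to the walks $[p_a,w_{ab}]+[w_{ab},p_b]$. It gives intersecting geodesics $[p_c,w_{ab}]$ and $[p_{c'},w_{a'b'}]$, where $c\in\{a,b\}$, $c'\in\{a',b'\}$, and the two index pairs are disjoint. Exchanging their ends gives
$$d(p_c,w_{a'b'})+d(p_{c'},w_{ab})\le r_c+r_{c'}+\rho_{ab}+\rho_{a'b'},$$
a contradiction.

Taking all $r_c=0$ proves the first claim. Taking all $\rho_{ab}=0$ shows that no $2t$ balls are shattered by the nodes. The second claim follows by the Sauer–Shelah lemma. ■

Until the end of Section III-B, a *collection* is a set $J$ of pairs $(u_j,v_j)\in M\times M$ whose $\epsilon$-ellipses are pairwise disjoint. Put $\delta=\epsilon/10$ and
$$a_j(z)=d(u_j,z),\qquad b_j(z)=d(z,v_j),\qquad g_J(z)=\min_{i,j\in J}\big(a_i(z)+b_j(z)\big)-1.$$
We call $g_J$ the *excess*. It can only grow when $J$ shrinks. A collection $J$ is *uniform* on a node set $X$ if
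$$|a_i(z)-a_j(z)|\le\delta\quad\text{and}\quad|b_i(z)-b_j(z)|\le\delta\qquad\text{for all }i,j\in J,\ z\in X.$$

*Lemma 3:*

(a) There is a constant $c$ with the following property. If $X$ is covered by $s$ geodesics, then every collection of at least $(ms/\epsilon)^c$ pairs contains $m$ pairs that are uniform on $X$.

(b) If $|J|\ge2$ and $J$ is uniform on $X$, then $g_J>8\delta$ on $X$.

(c) Let $J$ be uniform on $\{x\}$, and let $i,j\in J$. Then $a_i\le a_j+\delta$ on $[u_i,x]$, and $b_i\le b_j+\delta$ on $[x,v_i]$.

*Proof:* (a) Take $\delta/3$-nets of the geodesics. Around each net node, take the balls whose radii are the $O(1/\delta)$ relevant multiples of $\delta/3$. By Lemma 2, these balls define $(s/\epsilon)^{O(1)}$ classes. Pairs that agree in the class of $u_j$ and in the class of $v_j$ are uniform on $X$.

(b) If $g_J(z)\le8\delta$ for some $z\in X$, then $a_j(z)+b_j(z)\le1+10\delta$ for every $j\in J$. So $z$ lies in two ellipses.

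(c) For $z\in[u_i,x]$ we have $a_i(z)=a_i(x)-d(z,x)\le a_j(x)+\delta-d(z,x)\le a_j(z)+\delta$. The other claim is symmetric. ■

We say that collections *can be refined* to have a property if the following holds for some constant $c$. For every $m\ge2$, collections of size at least $(m/\epsilon)^c$ have subcollections of size $m$ with that property. All properties below are inherited by subcollections. A bounded number of refinements can therefore be chained, and the required size stays polynomial in $m/\epsilon$.

The next lemma provides a common relay between two collections.

*Lemma 4:* Two collections $I,K$ can be refined so that some node $w$ satisfies $a_i(w)+b_k(w)\le1+\delta$ for all $i\in I$ and $k\in K$.

*Proof:* Draw $t$ indices from $I$ and $t$ from $K$, uniformly and independently, and apply Lemma 1 to the geodesics $[u_i,v_k]$. It follows that two independent random geodesics of this form meet with probability at least $t^{-4}$. So one of these geodesics meets a constant fraction of them.

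Some node $w$ of its $\delta/4$-net satisfies $a_i(w)+b_k(w)\le1+\delta/2$ for an $\Omega(\delta)$ fraction of $I\times K$. For some $r$, an $\Omega(\delta^2)$ fraction of $I\times K$ also satisfies $r\le a_i(w)\le r+\delta/2$. Keep the indices $i$ with $a_i(w)\le r+\delta/2$, and the indices $k$ with $b_k(w)\le1+\delta/2-r$. Each collection retains an $\Omega(\delta^2)$ fraction. ■

Lemma 5 keeps paths that belong to one collection away from the short routes of another.

*Lemma 5:* Let $I,K$ be collections. For each $k\in K$, let $X_k$ be a union of at most eight geodesics. Then $I,K$ can be refined so that $g_I>\delta$ on $X_k$ for all $k\in K$.

*Proof:* Trim $I$ to size $N=\lceil(m/\epsilon)^c\rceil$. Say that $k$ *touches* $(i,j)\in I\times I$ if $a_i+b_j\le1+\delta$ somewhere on $X_k$. Call $(i,j)$ *heavy* if at least a $1/(2m^2)$ fraction of $K$ touches it.

Greedy selection gives $O(m^2\log N)$ indices $k$ that together touch all heavy pairs. For large $c$, Lemma 3(a) gives $I'\subseteq I$ of size $m$ that is uniform on the union of their sets $X_k$. By Lemma 3(b), no pair in $I'\times I'$ is heavy. Hence at least half of $K$ touches no pair in $I'\times I'$. ■

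Fix nodes $x,y$, and write $T_j=[u_j,x]$ and $S_j=[y,v_j]$. For $i\ne j$, call $(i,j)$ a *conflict for $(x,y)$* if some $z\in T_i\cap S_j$ satisfies
$$a_i(z)+b_j(z)\le1+2\delta.$$
Conflicts are the crossings that would spoil the model we are about to build. Removing them is the key step.

*Lemma 6:* For any nodes $x,y$, a collection can be refined to have no conflict for $(x,y)$.

*Proof:* Let $F_j=\{z:a_j(z)+b_j(z)\le1+5\delta\}$. Since the $\epsilon$-ellipses are disjoint, these sets are more than $2\delta$ apart. So a geodesic meets $O(1/\delta)$ of them. By keeping an $\Omega(\delta)$ fraction of the collection, we may assume that
$$(T_i\cup S_i)\cap F_j=\emptyset\qquad(i\ne j).\tag{1}$$
Let $N$ be the remaining size. Suppose that every $m$ indices contain a conflict. We bound $N$ by a polynomial in $m/\delta$.

Fix a witness $z_{ij}$ for each conflict. Call $(e,j,f)$ a *chain* if $(e,j)$ and $(j,f)$ are conflicts and
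$$a_j(z_{jf})+b_j(z_{ej})\le1+3\delta.\tag{2}$$
We allow $e=f$.

We claim that, for some $s=O(m/\delta)$, every set $Y$ of $s$ indices contains a chain. For $j\in Y$, let $\tau_j$ be the least value of $a_j(z_{jf})$ over conflicts $(j,f)$ within $Y$, or $\infty$ if there is none. There are $m$ indices whose values $\tau_j$ are all infinite or all within $\delta$ of each other. They contain a conflict $(e,j)$, so the values are finite and
$$\tau_j\le\tau_e+\delta\le a_e(z_{ej})+\delta\le 1+3\delta-b_j(z_{ej}).$$
The index $f$ that attains $\tau_j$ completes a chain.

A random $Y$ contains three given indices with probability at most $(s/N)^3$, and two with probability at most $(s/N)^2$. So there are at least $(N/s)^3/2$ chains with $e\ne f$, or at least $(N/s)^2/2$ with $e=f$. In both cases some fixed $e,f$ form a chain with at least $N/(2s^3)$ indices $j$.

For these indices put $p_j=z_{jf}\in T_j\cap S_f$ and $q_j=z_{ej}\in S_j\cap T_e$. Classify $j$, to within $\delta$, by four numbers: the position of $p_j$ on $S_f$, the position of $q_j$ on $T_e$, $a_j(p_j)$, and $b_j(q_j)$. There are $O(\delta^{-4})$ classes. It suffices to show that no class contains a conflict, for then $N=O(ms^3\delta^{-4})$.

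Let $(i,j)$ be a conflict within a class, with witness $z$. There are three cases.

(1) $p_i$ lies between $u_i$ and $z$ on $T_i$. We have $a_j(p_i)\le a_j(p_j)+\delta\le a_i(p_i)+2\delta$, and therefore $a_j(z)\le a_i(z)+2\delta$. Thus $z\in T_i\cap F_j$.

(2) $q_j$ lies between $z$ and $v_j$ on $S_j$. Symmetrically, $z\in S_j\cap F_i$.

(3) Otherwise $z$ lies on both $[u_i,p_i]$ and $[q_j,v_j]$. Exchanging the ends of these geodesics gives $a_i(q_j)+b_j(p_i)\le a_i(p_i)+b_j(q_j)$. Also $b_i(q_j)\le b_i(q_i)+\delta$ and $a_j(p_i)\le a_j(p_j)+\delta$. Adding these inequalities and using Equation (2) for $i$ and for $j$, we get
$$(a_i+b_i)(q_j)+(a_j+b_j)(p_i)\le2+8\delta.$$
Thus $q_j\in S_j\cap F_i$ or $p_i\in T_i\cap F_j$.

Each case contradicts Equation (1). ■

### B. Building a twisted tree

We build the model by induction. Properties (ii) and (iii) below allow the next level to attach itself to the two root sets.

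*Lemma 7:* For every $\ell\le L$ there are constants $c_\ell,s_\ell$ with the following property. Let $J$ be a collection of at least $\epsilon^{-c_\ell}$ pairs that is uniform on a set $H$ of at most four nodes. Then there are distinct $p,p'\in J$ and a model $\mathcal M$ of $\Gamma_\ell$, with red root set $A\ni u_p$ and blue root set $B\ni v_{p'}$, such that:

(i) $\mathcal M$ is covered by $s_\ell$ geodesics, and $g_J\le\delta$ on $\mathcal M$;

(ii) for each $z\in H$, the geodesic $[u_p,z]$ meets $\mathcal M$ only in $A$, and $[z,v_{p'}]$ meets $\mathcal M$ only in $B$;

(iii) $(p,p')$ is not a conflict for any pair in $H\times H$.

*Proof:* Let $\ell=0$. Lemma 6 gives $p\ne p'$ satisfying (iii). Let $P=[u_p,v_{p'}]$. Its ends are distinct, and $a_p+b_{p'}\le1$ on it. The geodesics $[u_p,z]$ meet $P$ in initial segments, and the geodesics $[z,v_{p'}]$ meet it in final segments. By (iii), no node lies in segments of both kinds. Cutting $P$ at a suitable link gives $A$ and $B$.

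Now let $\ell>0$. We use a bounded number of refinements and two applications of the lemma for $\ell-1$. All collections below are therefore large enough if $c_\ell$ is.

*Step 1: the new roots.* Apply Lemma 4 in both directions, and then Lemma 3(a). This gives nodes $x,y$ and collections $J_1,J_1'\subseteq J$, each uniform on $\{x,y\}$, with
$$a_j(x)+b_k(x)\le1+\delta,\qquad a_k(y)+b_j(y)\le1+\delta\qquad(j\in J_1,\ k\in J_1').\tag{3}$$
Add the two inequalities for one choice of $j,k$. Either $a_j(x)+b_j(y)$ or $a_k(y)+b_k(x)$ is at most $1+\delta$. Exchanging $(J_1,x)$ with $(J_1',y)$ if necessary, uniformity gives
$$a_j(x)+b_{j'}(y)\le1+3\delta\qquad(j,j'\in J_1).$$

Write $T_j=[u_j,x]$ and $S_j=[y,v_j]$ for $j\in J_1$. By Equation (3), $g_J\le\delta$ on these paths. Moreover,
$$T_j\cap S_{j'}=\emptyset\qquad(j,j'\in J_1).\tag{4}$$
Indeed, a common node would give $a_j(y)+b_{j'}(x)\le a_j(x)+b_{j'}(y)$. Then $(a_j+b_{j'})(x)+(a_j+b_{j'})(y)\le2+6\delta$, contradicting Lemma 3(b).

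Refine $J_1$ to have no conflict for any ordered pair of nodes from $H\cup\{x,y\}$. Then, for distinct $j,j'\in J_1$ and $z\in H$,
$$[u_j,z]\cap S_{j'}=\emptyset,\qquad T_j\cap[z,v_{j'}]=\emptyset.\tag{5}$$
To see the first claim, take $k\in J_1'$. At a common node, Lemma 3(c) for $J$ and Equation (3) give $a_j+b_{j'}\le a_k+b_{j'}+\delta\le1+2\delta$, which is a conflict. The second claim is symmetric.

Choose distinct $p,p'\in J_1$. Let $X$ be the union of the geodesics from $u_p$ and $v_{p'}$ to the nodes of $H\cup\{x,y\}$. Refine $J_1\setminus\{p,p'\}$ to a collection $J_2$ that is uniform on $X$. Thus
$$g_{J_2}>8\delta\quad\text{on }X.\tag{6}$$

*Step 2: the two copies.* Two applications of Lemma 4 give $I,K\subseteq J_2$ and nodes $w,w'$ with
$$a_i(w)+b_k(w)\le1+\delta,\qquad a_k(w')+b_i(w')\le1+\delta\qquad(i\in I,\ k\in K).$$
Make each of $I,K$ uniform on $H'=\{x,y,w,w'\}$. Let $X_j$ be the union of the geodesics from $u_j$ and $v_j$ to the nodes of $H'$. By Lemma 5, arrange that $g_I>\delta$ on $X_k$ for all $k\in K$, and that $g_K>\delta$ on $X_i$ for all $i\in I$.

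Apply the induction hypothesis to $I$ and $H'$. It gives indices $i,i'$ and a model $\mathcal M_I$ with root sets $A_I,B_I$. Next refine $K$ to be uniform on $\mathcal M_I$, and apply the hypothesis to $K$ and $H'$. It gives $k,k'$ and a model $\mathcal M_K$ with root sets $A_K,B_K$. The two models are disjoint, by (i) and Lemma 3(b).

By (i), (ii) and our use of Lemma 5, the following geodesics meet $\mathcal M_I\cup\mathcal M_K$ only in the set indicated:
$$\begin{aligned}T_i,\ [u_i,w]&:\ A_I, &\qquad S_{i'},\ [w',v_{i'}]&:\ B_I,\\ T_k,\ [u_k,w']&:\ A_K, & S_{k'},\ [w,v_{k'}]&:\ B_K.\end{aligned}\tag{7}$$

*Step 3: the cross links.* Consider the walks
$$C=[u_i,w]+[w,v_{k'}],\qquad C'=[u_k,w']+[w',v_{i'}].$$
Each has delay at most $1+\delta$. We claim that
$$C\cap(C'\cup T_k\cup S_{i'})=\emptyset,\qquad C'\cap(T_i\cup S_{k'})=\emptyset.\tag{8}$$
Observe first that a walk from $u_i$ to $v_{i'}$ of delay at most $1+2\delta$ contains neither $w$ nor $w'$, by Lemma 3(b).

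Suppose that $C'$ meets $T_i$ at $z$. Since $J_2$ is uniform on $\{x\}$, we have $a_i(z)\le a_k(z)+\delta$. Following $T_i$ to $z$ and then $C'$ gives a walk from $u_i$ to $v_{i'}$ of delay at most $1+2\delta$. It avoids $w'$, so $z\in[w',v_{i'}]$. Then $(i,i')$ is a conflict for $(x,w')$, contradicting (iii). The three other claims that involve a path $T$ or $S$ are symmetric.

Suppose that $C$ meets $C'$ at $z$. Exchanging their ends gives a walk from $u_i$ to $v_{i'}$ and a walk from $u_k$ to $v_{k'}$. One of them, say the first, has delay at most $1+\delta$. It avoids $w$ and $w'$, so $z\in[u_i,w]\cap[w',v_{i'}]$. This again contradicts (iii).

*Step 4: assembly.* The *stub* of $T_i$ is its segment from $u_i$ to the farthest node that lies in $A_I\cup C$. Define the stubs of $S_{k'}$, $T_k$ and $S_{i'}$ in the same way. They start at $v_{k'}$, $u_k$ and $v_{i'}$, and use the sets $B_K\cup C$, $A_K\cup C'$ and $B_I\cup C'$, respectively.

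The stub of $T_i$ avoids $T_k$. Otherwise, since geodesics are unique, $T_k$ would contain the last node of the stub, contradicting (7) or (8). In particular, this stub does not contain $x$. The corresponding statements hold for the other stubs.

Add each stub to the root set in which it starts. Take a minimal portion of $C$ between the enlarged $A_I$ and $B_K$, and add its interior to $A_I$. Do the same for $C'$, with $A_K$ and $B_I$. By (4), (7), (8) and the preceding paragraph, we now have two disjoint models of $\Gamma_{\ell-1}$ joined by both cross links. Let $\mathcal N$ be their union.

We have $g_{J_2}\le2\delta$ on $\mathcal N$. This is immediate for $\mathcal M_I$, $\mathcal M_K$, $C$ and $C'$, where the excess is at most $\delta$. At the last node of the stub of $T_i$ we therefore have $a_j+b_{j'}\le1+\delta$ for some $j,j'\in J_2$. Lemma 3(c) gives $a_i+b_{j'}\le1+2\delta$ at that node, and hence on the whole stub. The other stubs are symmetric. By (6), $\mathcal N$ avoids $X$, which includes $T_p$ and $S_{p'}$.

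Let $A$ consist of $T_p$ and the parts of $T_i,T_k$ outside their stubs. Let $B$ consist of $S_{p'}$ and the parts of $S_{i'},S_{k'}$ outside their stubs. These sets are connected through $x$ and $y$, respectively. They are disjoint by (4). They avoid $\mathcal N$ by (4), (7), (8), the properties of the stubs, and $\mathcal N\cap X=\emptyset$. Finally, $A$ is adjacent to the enlarged $A_I$ and $A_K$, and $B$ to the enlarged $B_I$ and $B_K$. We have a model of $\Gamma_\ell$.

The model lies in $\mathcal M_I\cup\mathcal M_K$ and ten further geodesics, on all of which $g_J\le\delta$. This proves (i). For $z\in H$, the geodesic $[u_p,z]$ avoids $\mathcal N$ because it lies in $X$, and avoids $B$ by (5). Symmetrically, $[z,v_{p'}]$ avoids $\mathcal N$ and $A$. This proves (ii). Property (iii) was arranged in Step 1. ■

### C. From disjoint ellipses to cores

Apply Lemma 7 with $\ell=L$ and $H=\emptyset$. Since $\Gamma_L$ is excluded, among any $\nu=\lceil\epsilon^{-c_L}\rceil$ pairs there are two whose $\epsilon$-ellipses meet.

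*Lemma 8:* For every probability distribution on $M\times M$, some node lies in the $2\epsilon$-ellipse of a random pair with probability $\Omega(\epsilon\,\nu^{-2t^2})$.

*Proof:* Let $\eta$ be the largest such probability. By taking an $\epsilon/2$-net, we see that a fixed geodesic meets the $\epsilon$-ellipse of a random pair with probability $O(\eta/\epsilon)$.

The $\epsilon$-ellipses of two independent pairs meet with probability at least $\nu^{-2}$. Draw $2t$ independent pairs $i_1,\dots,i_t,k_1,\dots,k_t$. By two applications of Jensen's inequality, with probability at least $\nu^{-2t^2}$ the ellipses of $i_a$ and $k_b$ meet for all $a,b$.

Whenever these two ellipses meet, choose a common node $z$ as a function of the two pairs, and put $W_{ab}=[u_{i_a},z]+[z,u_{k_b}]$. This walk stays within the two ellipses. If all $t^2$ walks exist, then by Lemma 1 some $W_{ab}$ meets the ellipse of a draw other than $i_a$ and $k_b$. By independence and the union bound, this event has probability $O(\eta/\epsilon)$. Hence $\nu^{-2t^2}=O(\eta/\epsilon)$. ■

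We can now state the main result.

*Theorem 1:* If the minor-closed family $\mathcal G$ excludes $\Gamma_L$, then $\kappa_{\mathcal G}(\epsilon)\le\epsilon^{-c}$ for $0<\epsilon\le1/2$, where $c$ depends only on $L$.

*Proof:* By Lemma 8 and the minimax theorem, some probability measure on the nodes gives every $2\epsilon$-ellipse mass at least $\epsilon^{O(1)}$. The $2\epsilon$-ellipse of $(u,v)$ is covered by the sets
$$\{z:\ d(u,z)\le s\epsilon,\quad d(z,v)\le1+3\epsilon-s\epsilon\},\qquad s=0,1,\dots,\lfloor3+1/\epsilon\rfloor.$$
Each of them lies in the $3\epsilon$-ellipse, and one has mass at least $\theta=\epsilon^{O(1)}$.

These sets are intersections of two balls, so their VC-dimension is bounded by Lemma 2. In a system of bounded VC-dimension, $O(\theta^{-1}\log\theta^{-1})$ points meet all sets of mass at least $\theta$ [15]. Such points form a $3\epsilon$-core set. It remains to rescale $\epsilon$. ■

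## IV. Other Classes of Topologies

### A. Exact Cores

We first identify the families in which the center of a tree generalizes with no loss in delay.

*Theorem 2:* Let $\mathcal G$ be minor-closed. If the bonds of its graphs have bounded order, then $\kappa_{\mathcal G}(0)$ is finite. Otherwise $\kappa_{\mathcal G}(\epsilon)=\Omega(\log(1/\epsilon))$.

*Proof:* Suppose that all bonds have order at most $\beta$. Then $\mathcal G$ excludes $K_h$ for $h=2\beta+4$. Contract the links of zero delay, and subdivide the others into pieces of delay $1/2$. This creates no $K_h$ minor. The balls of radius $D/2$ around the members now intersect pairwise.

In an unweighted graph with no $K_h$ minor, any pairwise intersecting balls are met by a set $Z$ of nodes whose size is bounded in terms of $h$ [6]. Take such a set, and choose as cores:

- each point of $Z$ that is an original node, and both ends of each link whose interior contains a point of $Z$;
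- for each $x,y\in Z$, the ends of a maximal matching between the original nodes with $d(\cdot,x)\le d(\cdot,y)$ and the remaining original nodes.

Each of the two sides is connected, through shortest paths toward $x$ and toward $y$. So each matching has at most $\beta$ links.

Let $u,v\in M$ be within $D/2$ of $x,y\in Z$, respectively. If one of $x,y$ is within $D/2$ of both members, a core of the first kind serves them. Otherwise $u$ and $v$ are on opposite sides, and a shortest path between them contains a core of the second kind.

Now suppose that the orders are unbounded, and fix $m$. A connected graph with sufficiently many marked nodes can be reduced, by deletions and contractions, to a star with $m$ marked leaves or to a path of $m$ marked nodes. Indeed, a minimal tree containing the marks has a node of high degree, or a path with many marked or branching nodes.

Apply this to both sides of a bond with a large matching. If both sides become paths, use the Erdős–Szekeres theorem to make their orders agree. We obtain a graph in $\mathcal G$ with *rungs* $(u_j,v_j)$, $j=1,\dots,m$, in which each side is a star or a path in index order. Let $M$ consist of the ends of the rungs.

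Put $D=2\cdot4^m$, and give rung $j$ delay $D-4^j$. Give delay $3\cdot4^{j-1}$ to the link of leaf $j$ in a star, and to the link between $j-1$ and $j$ in a path. Within either side, the distance between indices $i<j$ lies in $[\frac34 4^j,4^j]$. So rung $j$ serves both $(u_i,v_j)$ and $(u_j,v_i)$, and the partition is $D$-wide.

Consider a walk from $u_j$ to $v_j$ that visits a third node. If it crosses between the sides three or more times, its delay is at least $\frac32D$. If it crosses once, on rung $r$, it spends at least $\frac32 4^r$ within the sides. In both cases its delay is at least $D+2$. Hence $m$ cores are needed whenever $\epsilon<4^{-m}$. ■

**Note** Planar networks need $\Omega(1/\epsilon)$ cores. Take two stars and $D=4m$. Give the links of leaf $j$ delay $j$, and give rung $j$ delay $D-2j+1$. The partition is $D$-wide, and every walk from $u_j$ to $v_j$ through a third node has delay at least $D+1$.

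### B. Families That Contain All Twisted Trees

For the upper bound we use a theorem of Bourneuf and Pilipczuk [8, Theorem 1.7]. In a weighted graph with no $K_h$ minor, and for $0<\epsilon<1$, the nodes can be divided into linearly ordered parts of diameter at most $\epsilon$, so that each part *reaches* $(h/\epsilon)^{O(h)}$ parts. Here $X$ reaches $Y$ if some path of length at most 1 joins them and avoids all parts smaller than $Y$. We combine this with a classical argument on intersecting set systems (see [16]).

*Theorem 3:* Let $\mathcal G$ be minor-closed and $0<\epsilon<1$.

(a) If $\mathcal G$ contains every twisted tree, then $\kappa_{\mathcal G}(\epsilon)\ge2^{\lceil1/\epsilon\rceil-1}$.

(b) If $\mathcal G$ excludes $K_h$, then $\kappa_{\mathcal G}(\epsilon)\le2^{(h/\epsilon)^{O(h)}}$.

(c) If $\mathcal G$ contains all graphs, then $\kappa_{\mathcal G}(\epsilon)=\infty$.

*Proof:* (a) Take $\Gamma_L$ with $L=\lceil1/\epsilon\rceil-1$, and let $D=2L$. In each copy of $\Gamma_\ell$ used in the construction, give the red root potential $\ell$ and the blue root potential $D-\ell$. The delay of a link is the difference between the potentials of its ends. The members are the ends $u_j,v_j$ of the $2^L$ copies of $\Gamma_0$.

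Members of the same color are within $D$ of each other through their own tree. For $i\ne j$, a path of increasing potential joins $u_i$ to $v_j$ through a cross link. So the partition is $D$-wide.

A walk from $u_j$ to $v_j$ of delay less than $D+2$ never decreases the potential. It climbs the red tree, changes color once, and descends the blue tree. A cross link would lead it into a copy that does not contain $v_j$. So the walk is the link $(u_j,v_j)$. Since $\epsilon D<2$, we have $2^L$ disjoint ellipses.

(b) Rescale so that $D=1$, and pick a representative in each part. Let $R(u)$ be the set of representatives of the parts reached from the part of $u$. For $u,v\in M$, the smallest part on a shortest path between them is reached from both ends. So some $z\in R(u)\cap R(v)$ lies in their $2\epsilon$-ellipse.

With $s$ ranging over the integers in $[0,3+1/\epsilon]$, put
$$A_u=\{(z,s):z\in R(u),\ d(u,z)\le s\epsilon\},$$
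$$B_v=\{(z,s):z\in R(v),\ d(z,v)\le1+3\epsilon-s\epsilon\}.$$
These sets have size at most $m=(h/\epsilon)^{O(h)}$. Every $A_u$ meets every $B_v$, and each common element gives a node of the $3\epsilon$-ellipse.

Let $Z$ be a minimal set that meets every $A_u\cap B_v$, and restrict all sets to $Z$. For $j=1,2,\dots$, as long as possible, choose $\zeta_j\in Z$ outside $A_{u_1}\cup\dots\cup A_{u_{j-1}}$. By minimality, there are $u_j,v_j$ with $A_{u_j}\cap B_{v_j}=\{\zeta_j\}$.

The set $A_{u_i}$ meets $B_{v_j}\setminus\{\zeta_j\}$ when $i<j$, and does not when $i=j$. By the skew Bollobás inequality [17], such a sequence of pairs of sets of size at most $m$ has length at most $\binom{2m}{m}$. Thus $|Z|\le m4^m$. It remains to rescale $\epsilon$.

(c) Take a complete graph with unit delays, $M=V$ and $D=1$. The ellipse of two distinct members consists of those two nodes. So at least $n-1$ cores are needed. ■

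Theorems 1–3 establish Table I.

## V. Approximate Solution to Problem MPQ

Fix $0<\epsilon\le1/2$ and a proper minor-closed family. Let $\kappa$ be the bound on $\kappa_{\mathcal G}(\epsilon)$ from Theorem 1 or Theorem 3(b).

We begin with standard scaling. Put $\sigma=\epsilon D/n$, and let the integer level $x\ge1$ stand for the delay $\lfloor x\sigma\rfloor$. Replacing each finite $d_l$ by the level $\lfloor d_l/\sigma\rfloor+1$ does not increase the cost. It turns a $D$-wide partition into one whose width in levels is at most $D'=\lfloor D/\sigma\rfloor+n$, and $D'\sigma\le(1+\epsilon)D$. At the price of a factor $1+\epsilon$ in delay, we may therefore assume that delays are positive integers and $D=O(n/\epsilon)$.

A *deadline vector* has $\kappa$ entries, each in $\{\epsilon D,2\epsilon D,\dots,\lceil2/\epsilon\rceil\epsilon D,\infty\}$. A *plan* consists of nodes $z_1,\dots,z_\kappa$ and a set $\Pi$ of deadline vectors such that
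$$\min_r(\pi_r+\pi'_r)\le(1+3\epsilon)D\qquad\text{for all }\pi,\pi'\in\Pi.$$
A partition *meets* the plan if every member $u$ has some $\pi\in\Pi$ with $d(u,z_r)\le\pi_r$ for all $r$. This condition concerns each member separately.

*Lemma 9:* A partition that meets a plan is $(1+3\epsilon)D$-wide. Every $D$-wide partition meets a plan with $|\Pi|\le(\kappa/\epsilon)^{O(1)}$.

*Proof:* The first claim is the triangle inequality. For the second, take an $\epsilon$-core set, and round each member's distances to the cores up to the next permitted entry. The resulting vectors form a plan, and Lemma 2 bounds their number. ■

Both algorithms have the form shown in Fig. 1. They differ only in Line 3.

```
ε-MPQ (G, M, {c_l}, D, ε):
1  scale the delays
2  for each plan of the size given by Lemma 9
3      compute a partition for the plan (Section V-A or V-B)
4  if no partition was found return FAIL
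5  (else) return the cheapest partition found
```
Fig. 1. Algorithm ε-MPQ

**Complexity** There are $n^{\kappa}2^{(\kappa/\epsilon)^{O(1)}}$ plans to examine, which is polynomial for fixed $\epsilon$.

### A. Delay Approximation for Bounded Treewidth

Given a plan, we look for link delays together with labels $\lambda_r(v)\in\{0,\dots,3D,\infty\}$ that satisfy three conditions.

- $\lambda_r(z_r)=0$.
- Every $v\ne z_r$ with finite $\lambda_r(v)$ has a link $l=(v,v')$ with $\lambda_r(v')+d_l\le\lambda_r(v)$.
- The label vector of each member is bounded by some $\pi\in\Pi$.

Since delays are positive, the first two conditions imply $\lambda_r(v)\ge d(v,z_r)$. The true distances satisfy these two conditions, once values above $3D$ are replaced by $\infty$. Thus labels exist exactly when the partition meets the plan.

The cheapest solution is found by dynamic programming on a tree decomposition of width $w$. For each node of a bag, the state holds its $\kappa$ labels, and $\kappa$ bits that record which labels already have a supporting link. Each link is processed once, at which point its delay is chosen and paid for. The conditions on a node are checked when it leaves the bags. This takes $(n/\epsilon)^{O(\kappa w)}$ time.

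*Theorem 4:* Let $\mathcal G$ be minor-closed, and fix $\epsilon>0$. If $\mathcal G$ has bounded treewidth, then a $(1+\epsilon)D$-wide partition of cost at most $c^*$ can be found in polynomial time on $\mathcal G$. Otherwise this task is NP-hard on $\mathcal G$.

*Proof:* The first claim follows from Lemma 9 and the dynamic program, after rescaling $\epsilon$.

A minor-closed family of unbounded treewidth contains all planar graphs [18], on which the Steiner tree problem is NP-hard [19]. Let each link cost its Steiner weight at every finite delay. A partition of finite width and cost at most $c^*$ then yields an optimal Steiner tree. ■

### B. Cost Approximation for Planar Networks

We use the following result [14, Theorem 1.1]. Consider a planar digraph with non-negative integer costs and lengths, a root, $k$ terminals and a length bound $\Delta$. Suppose that arc capacities $x$ support, for each terminal separately, a unit flow from the root on paths of length at most $\Delta$. Then one can find in polynomial time a subgraph of cost $O(\epsilon^{-1}\log^2k)\sum_a c_ax_a$ that reaches every terminal within $(1+\epsilon)\Delta$.

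*Theorem 5:* On planar networks with integer costs, a $(1+\epsilon)D$-wide partition of cost at most $(1/\epsilon)^{O(1)}\log^2|M|\cdot c^*$ can be found, for $0<\epsilon\le1/2$. The running time is $n^{(1/\epsilon)^{O(1)}}$ times a polynomial in the input size.

*Proof:* By Theorem 1, both $\kappa$ and $|\Pi|$ are $(1/\epsilon)^{O(1)}$. Replace each link by one arc for each direction and each offered delay up to $D$. This preserves planarity.

For a given plan, solve the following linear program. Minimize $\sum_ac_ax_a$ over $x,y\ge0$, subject to $\sum_{\pi\in\Pi}y_{u\pi}=1$ for each $u\in M$. In addition, for each $u,\pi,r$ with $\pi_r<\infty$ and $u\ne z_r$, the capacities $x$ must support a flow of value $y_{u\pi}$ from $z_r$ to $u$ on paths of delay at most $\pi_r$. Since $D=O(n/\epsilon)$, time expansion gives a program of polynomial size. For the plan met by an optimal partition, its value is at most $2c^*$.

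Assign each member $u$ to a vector $\pi$ with $y_{u\pi}\ge1/|\Pi|$. For each $\pi$ and $r$ with $\pi_r<\infty$, apply the quoted result with root $z_r$, the other members assigned to $\pi$ as terminals, bound $\lfloor\pi_r\rfloor$, and capacities $|\Pi|x$. Give each link the least delay among its selected arcs.

The resulting partition is $(1+\epsilon)(1+3\epsilon)D$-wide. For the plan met by an optimal partition, it costs $O(\kappa|\Pi|^2\epsilon^{-1}\log^2|M|)\,c^*$. It remains to rescale $\epsilon$. ■

## VI. Discussion

The center found in [1] has a counterpart well beyond trees. In every proper minor-closed family, an arbitrarily small tolerance in delay allows a mesh to be replaced by a bounded number of core-based trees, at no extra cost. Two obstructions govern that number. Bonds with large matchings make the tolerance necessary, and twisted trees make its price exponential.

For protocol design, this means that the number of cores needed on such networks does not grow with the group. The guarantee concerns the common bound $D$. Two nearby members may still be routed through a distant core.

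Several questions remain. The exponent in Theorem 1 is large, and we have not tried to optimize it. For planar networks we proved a lower bound of only $\Omega(1/\epsilon)$, so the true growth rate is open. The algorithms enumerate plans, and would need a direct way of locating cores before they could be practical. Finally, the proofs rely on symmetric delays, and the case of different delays in the two directions of a link is not covered.
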